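# HOW MANY HELD-OUT TRANSITIONS DOES OFFLINE VALUE SELECTION NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In regression, a validation set can identify a nearly best candidate however large the feature dimension is. Logged transitions contain no value labels, and we determine exactly what their absence costs. Consider a fixed finite bank of value estimates and $n$ held-out independent on-policy transitions with discount $\gamma$. Assume bounded target noise and a known feature Gram matrix, and let $d$ bound the dimension and squared norm of the whitened features. When $n\asymp d^\alpha$ with $0<\alpha<1$, the optimal worst-case factor between the selected and the best squared error is

$$\frac{1+\gamma^k}{1-\gamma^k},\qquad k=\Big\lceil\frac{\alpha}{1-\alpha}\Big\rceil .$$

If the output may leave the bank, the optimal factor is $1/(1-\gamma^{2k})$. Both statements allow a vanishing remainder and failure probability, and both lower bounds use tabular processes. Factor one with a root-$n$ remainder requires $n=\Omega(d)$. Given a fixed inverse margin, $d$ transitions suffice up to logarithms, even off-policy with an unknown Gram matrix. In contrast, on an explicit family, validating against the converged estimate reaches root-$n$ resolution only at $n\approx d^2$, and one curvature correction lowers this threshold only to $d^{4/3}$. All results concern candidates fitted independently of the validation data.

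## 1 INTRODUCTION

A run of fitted policy evaluation leaves a list of checkpoints. In supervised learning, one would score them on a small holdout and keep the winner. A held-out transition reveals one reward and one next state, while the target depends on the whole future. This leads to our question: *how close to the best checkpoint can any rule come with $n$ held-out transitions?*

Suppose two candidates disagree at a state, and the reward that settles the disagreement arrives five steps later. In a small process, the validation set contains every link between the two. In a large process, it may contain many individual links and no complete chain. The sample size therefore limits how far ahead a selector can look, as well as how accurately.

We study fixed-policy evaluation with fixed linear features. Tabular features are included, so on a finite state space the candidates may come from any learning algorithm. We allow the validation set to be much smaller than the dimension, in which case it cannot estimate the value function on its own.

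Our starting point is Anonymous (2026), who score a checkpoint by its distance to a curvature-corrected converged estimate, plus a covariance penalty. That work identifies two obstacles. Its oracle bound is too large to certify an improvement over convergence (Proposition 7 there). Exactly unbiased risk scores also fail to exist, because sample expectations are polynomials in the transition law and values are not (Theorem 17 there). As its authors note, the second fact is not a lower bound for selection. We show that a high-dimensional form of it governs selection exactly: **the data can evaluate $k$ Bellman updates along fixed directions once $n\gg d^{1-1/k}$, and the discount remaining after the last such update determines the optimal oracle factor.**

**Contributions.** First, for on-policy data with a known Gram matrix, we find the optimal factor at every polynomial sample size below $d$, both for selection and for unrestricted outputs (Section 3). The upper bound selects the candidate nearest to an extrapolated fixed point. The lower bound hides a sign in a delay line. The closest earlier lower bound, due to Mou et al. (2023), concerns unrestricted outputs with $n\lesssim\sqrt d$, the first of infinitely many steps.

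Second, we locate the sample size at which the usual holdout guarantee returns. Under a fixed inverse margin it is linear in $d$, up to logarithms (Section 4.1).

Third, for copies of a one-state process, we identify the range of sample sizes and candidate gaps in which curvature correction turns a wrong choice into the right one (Section 4.2).

## 2 What can a validation set reveal?

### 2.1 The selection problem and the prediction target

The selector observes $n$ independent and identically distributed (iid) triples $(\phi,r,\phi')$ of current features, reward, and next features. Terminal features are zero. Throughout, the feature dimension is at most $d$ and $\|\phi\|^2,\|\phi'\|^2\le d$. Put

$$A=\mathbb E\phi\phi^\top,\qquad F=\gamma\mathbb E\phi\phi'^\top,\qquad g=\mathbb E\phi r,\qquad v=(A-F)^{-1}g,$$

where $0<\gamma<1$. The vector $v$ represents the true value under realizability, and the projected fixed point in general.

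The bank $f_1,\dots,f_m$, with $m\ge2$, is fixed before the validation data are drawn. Error is measured by $\|x\|_M^2=x^\top Mx$ for a known $M\succeq0$, and

$$\ell_*=\min_i\|f_i-v\|_M .$$

Until Section 4 we take $M=A$, which measures prediction error under the sampling distribution. The Gram matrix is then known, and we whiten the features. The population Bellman update becomes $Tx=Fx+g$.

**Assumption 1** (Whitened features and bounded target noise)**.** $A=M=I$ and $\mathbb E\phi'\phi'^\top\preceq I$. For a known $\sigma$, every candidate $f_i$, and every $j\ge0$,

$$\mathbb E\big[\phi\phi^\top(r+\gamma\phi'^\top T^jf_i)^2\big]\preceq\sigma^2I .$$

The condition on $\phi'$ holds under stationary on-policy sampling. By Cauchy–Schwarz, it gives $\|F\|_{\rm op}\le\gamma$.

Let $H=(1-\gamma)^{-1}$. The **linear class** $\mathcal L_d$ consists of all instances satisfying Assumption 1 with $\sigma=H$. The **tabular class** $\mathcal T_d$ has $d$ uniformly sampled states, a doubly stochastic transition matrix, rewards in $[-1,1]$, and candidate values in $[-H,H]$. Its features are $\phi(s)=\sqrt d\,e_s$. Bellman updates preserve the range $[-H,H]$, so $\mathcal T_d\subset\mathcal L_d$.

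### 2.2 A useful baseline: reuse fails at the second update

Two updates from zero give $g+Fg$. If both moments are estimated from the same sample, then

$$\mathbb E[\widehat F\widehat g]-Fg=\frac{\gamma\mathbb E[\phi(\phi'^\top\phi)r]-Fg}{n}.$$

This mean shift is the curvature term. For $d$ self-looping states it equals $\gamma(d-1)g/n$, which dominates the signal when $n\ll d$. It arises because an observation serves as its own continuation.

Assigning disjoint folds to successive updates removes the shift at every order. The resulting vector can still be very noisy in norm. However, its variance along any fixed unit direction after $k$ updates is only $O(d^{k-1}/n^k)$ when $n\le d$ (Lemma 7). Selection needs only the directions joining pairs of candidates.

## 3 The optimal factor is a staircase

### 3.1 Exact constants below the dimension

Fix $\gamma$ and $m$, and let $n$ depend on $d$. Call a squared-error factor $\kappa$ **achievable** on a class if there are procedures $\widehat f$ and numbers $\epsilon_d\to0$ such that

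$$\sup_{\text{instances}}\mathbb P\big(\|\widehat f-v\|>\sqrt\kappa\,\ell_*+\epsilon_d\big)\longrightarrow0\qquad(d\to\infty).$$

Procedures may be randomized. A *selector* returns a member of the bank, whereas an *unrestricted procedure* may return any vector. Define

$$\kappa_k=\frac{1+\gamma^k}{1-\gamma^k},\qquad \kappa_k^\circ=\frac1{1-\gamma^{2k}} .$$

**Theorem 1** (Optimal oracle factors)**.** *Fix $0<\gamma<1$, $m\ge2$, and an integer $k\ge1$.*

*(a) If $n/d^{1-1/k}\to\infty$, then on $\mathcal L_d$ a selector achieves $\kappa_k$ and an unrestricted procedure achieves $\kappa_k^\circ$.*

*(b) If $n=O(d^{1-1/(k+1)})$, even along a subsequence, then on $\mathcal T_d$ no selector achieves a factor below $\kappa_k$, and no unrestricted procedure achieves a factor below $\kappa_k^\circ$.*

*In particular, for $n\asymp d^\alpha$ with $0<\alpha<1$, the optimal factors on both classes are $\kappa_k$ and $\kappa_k^\circ$ with $k=\lceil\alpha/(1-\alpha)\rceil$.*

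Table 1: Optimal squared-error factors at $\gamma=.9$, rounded from Theorem 1.

| Exponent $\alpha$ | Usable updates $k$ | Selection | Unrestricted output |
|---|---|---|---|
| $(0,1/2]$ | 1 | 19.00 | 5.26 |
| $(1/2,2/3]$ | 2 | 9.53 | 2.91 |
| $(2/3,3/4]$ | 3 | 6.38 | 2.13 |
| $(10/11,11/12]$ | 11 | 1.91 | 1.11 |

The theorem can also be read as a sample requirement. Suppose $1<1+\varepsilon<\kappa_1$. Selection with factor $1+\varepsilon$ is achievable **if and only if**

$$\frac{n}{d^{1-1/k_\varepsilon}}\to\infty,\qquad k_\varepsilon=\left\lceil\frac{\log(1+2/\varepsilon)}{\log(1/\gamma)}\right\rceil .$$

Indeed, $k_\varepsilon$ is the first $k$ with $\kappa_k\le1+\varepsilon$. Apply part (a) at $k_\varepsilon$ and part (b) at $k_\varepsilon-1$. Thus every fixed factor above one is attainable with fewer transitions than states, but every factor below $\kappa_1$ has a polynomial cost in $d$.

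Longer observation blocks change the heights of the steps and leave their locations fixed.

**Corollary 2** (Trajectory segments)**.** *On $\mathcal T_d$, suppose each of the $n$ iid observations is a stationary segment of $L$ consecutive transitions, with $L$ fixed. Theorem 1 holds with $\gamma^k$ replaced by $\gamma^{kL}$ in both factors.*

### 3.2 Why the selector extrapolates

Fix $k$ and a failure probability $\delta\in(0,1)$. Let $G$ be the smallest odd integer at least $8\log(m^3/\delta)$, and suppose $N=\lfloor n/(kG)\rfloor\ge1$. Put

$$q=\gamma^k,\qquad \omega=\sqrt{1-q^2},\qquad \eta=4\sigma\Bigg[\frac1N\sum_{j=0}^{k-1}\gamma^{2j}\Big(1+\frac dN\Big)^j\Bigg]^{1/2}.$$

**Look ahead.** Split the sample into $G$ groups, each containing $k$ folds of size $N$. Within each group, apply $k$ empirical updates to every candidate, using one fold per update. Combine the groups by directional medians (Appendix A). With probability at least $1-\delta$, this gives vectors $\widehat y_j$ satisfying

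$$|\langle f_i-f_l,\widehat y_j-T^kf_j\rangle|\le\eta\|f_i-f_l\|\qquad\text{for all }i,j,l. \tag{1}$$

**Find a fixed point.** For probability weights $\pi$, write $x=\sum_j\pi_jf_j$ and $\widehat y=\sum_j\pi_j\widehat y_j$, and define

$$\Psi_i(\pi)=\eta\|f_i-x\|-\langle f_i-x,\widehat y-x\rangle .$$

Choose $\pi$ such that

$$\Psi_i(\pi)\ge\sum_l\pi_l\Psi_l(\pi)\qquad\text{for every }i. \tag{2}$$

Such weights always exist. Without noise, (2) says that $x$ is the projection of $T^kx$ onto the convex hull of the bank.

**Extrapolate and select.** Return

$$\boxed{\ \widehat f\in\arg\min_{f\in\{f_1,\dots,f_m\}}\Big\|f-\Big(x+\frac{\widehat y-x}{\sqrt{1-\gamma^{2k}}}\Big)\Big\|.\ } \tag{3}$$

**Theorem 3** (Finite-sample selection)**.** *Under Assumption 1, with probability at least $1-\delta$,*

$$\|\widehat f-v\|\le\sqrt{\kappa_k}\,\ell_*+16\kappa_k^{5/2}\eta,\qquad \|x-v\|\le\sqrt{\kappa_k^\circ}\,\ell_*+4\kappa_k^\circ\eta .$$

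The bank enters the remainder through $\log m$ and the noise bound $\sigma$. The candidates need not be linearly independent, and none needs to be accurate.

**Proof idea.** Without noise, the fixed-point condition puts all candidates on one side of a hyperplane through $x$. The contraction $\|T^kx-v\|\le q\|x-v\|$ confines $v$ to a ball on the other side. The point in (3) is the center of that ball in the hyperbolic metric of the half-space. A Harnack-type inequality shows that squared distances to this center and to $v$ are proportional, up to a distortion of $\kappa_k$. Appendix B gives an algebraic proof that includes the noise.

### 3.3 A delay line hides the next update

Let a state carry a register of fair signs that shifts by one place at each transition. The sign leaving the register is paid as reward. The two candidates are $\pm u$, where $u$ is a discounted sum of the signs that are at least $k$ steps from payment.

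During its last $k$ shifts and its payment, each sign is multiplied by $k+1$ unknown signs. Their product is a common $\theta\in\{-1,1\}$. For a long register, the value has nearly the same norm as $u$, and their correlation is nearly $\theta\gamma^k$. The two squared errors are then nearly proportional to $1-\gamma^k$ and $1+\gamma^k$.

Any $k$ of the multipliers are independent of $\theta$. To learn which candidate is better, the selector must sample all $k+1$ locations of some product. The expected number of such coincidences is $O(n^{k+1}/d^k)$. Appendix C turns this count into part (b).

## 4 When does curvature matter?

### 4.1 A nearly linear sample restores the holdout guarantee

Above the dimension, on-policy sampling and a known Gram matrix are no longer needed. Scale the features so that $A\preceq I$ and $\mathbb E\phi'\phi'^\top\preceq I$. Let $\zeta=r+\gamma\phi'^\top v-\phi^\top v$ be the temporal-difference error at the target.

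**Theorem 4** (Factor one from off-policy transitions)**.** *Suppose $\sigma_{\min}(A-F)\ge c_*$ for a known $c_*>0$, and $\mathbb E[\phi\phi^\top\zeta^2]\preceq\sigma^2I$. There is a universal constant $C_0$ such that, for $n\ge2$ with*

$$n\ge C_0c_*^{-2}\,d\,\log n\,\log(2m/\delta),$$

*and for any known $M\succeq0$, a selector satisfies, with probability at least $1-\delta$,*

$$\|\widehat f-v\|_M\le\ell_*+C_0\sqrt{\|M\|_{\rm op}}\left(\frac{\sigma}{c_*}\sqrt{\frac{\log(2m/\delta)}n}+\frac{\|v\|}{n}\right).$$

The remainder has no explicit dimension factor. Suppose the bank includes the converged estimate from a separate training sample. If some checkpoint beats that estimate by more than the remainder, then the selected candidate also beats it, with probability at least $1-\delta$.

A linear sample size is necessary for this type of guarantee.

**Proposition 5** (Root-$n$ selection needs linear data)**.** *Let $d>2n$ and $k=\lceil\log(4n)/\log(d/(2n))\rceil$, and suppose $d\ge2k+2$. For every selector, some two-candidate instance in $\mathcal T_d$ satisfies*

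$$\mathbb P\left(\|\widehat f-v\|\ge\ell_*+\frac{\gamma^k}{2k+2}\right)\ge\frac7{16}.$$

For fixed $\gamma$ and large $n\le\gamma^3d/2$, this excess is at least a constant times $n^{-1/3}/\log n$. If $n\to\infty$ and $n=o(d)$, then $k=o(\log n)$ and the excess is $n^{-o(1)}$.

### 4.2 One correction moves the threshold from $d^2$ to $d^{4/3}$

Let $h=(\widehat A-\widehat F)^{-1}\widehat g$ be the converged estimate on the validation sample. Let $\widehat\beta$ be the curvature estimate of Anonymous (2026): half the Hessian of this map, contracted with the estimated covariance of the mean moments. For fixed candidates, their score selects the candidate nearest to $h-\widehat\beta$. Its no-curvature version selects the candidate nearest to $h$.

Take $d$ uniformly sampled states with $\gamma=1/2$. Each pays reward one and then returns to itself or terminates, with equal probability. The true value is $4/3$ everywhere. The bank contains the constant functions $4/3$ and $4/3+\Delta$, and errors are weighted uniformly.

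**Proposition 6** (The curvature window)**.** *In this family, let $n=\lfloor d^\alpha\rfloor$ with $\alpha>1$, and suppose $\Delta\sqrt n\to\infty$. The probability of selecting the true value has the following limits as $d\to\infty$.*

| Rule | Tends to one if | Tends to zero if |
|---|---|---|
| No curvature | $\Delta\gg d/n$ | $\Delta\ll d/n$ |
| One curvature correction | $\Delta\gg(d/n)^2$ | $\Delta\ll(d/n)^2$ |
| Theorem 4, with $\delta\to0$ slowly | always | never |

Among gaps above the noise level, curvature therefore reverses a wrong decision when $(d/n)^2\ll\Delta\ll d/n$. Such gaps exist precisely for $1<\alpha<2$. For $1<\alpha<4/3$, there are also gaps above the noise level at which the corrected score fails with probability tending to one.

## 5 Relation to prior work and scope

**Projected equations and approximation factors.** Contraction bounds for projected fixed points, including multistep versions and the factor $1/(1-\gamma^2)$, are classical (Tsitsiklis & Van Roy, 1997; Yu & Bertsekas, 2010). Bertsekas (2011) treats convex constraints through variational inequalities. Mou et al. (2023) show that such factors are unavoidable when the ambient dimension is at least of order $n^2$. Amortila et al. (2023) study optimal factors under off-policy misspecification. To our knowledge, neither the exact factors between $n\asymp\sqrt d$ and $n\asymp d$ nor the optimal selection rule (3) was previously known.

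**Offline selection.** Existing approaches include Bellman-error validation (Farahmand & Szepesvári, 2011) and tournaments (Xie & Jiang, 2021; Liu et al., 2025). The tournament analysis of van der Laan et al. (2026) includes misspecified candidates. Our lower bounds apply to all of these methods when they receive only the bank and the validation transitions. A gap between the optimal constants for selection and for unrestricted outputs also occurs in density estimation (Bousquet et al., 2019).

**Higher-order estimation and proof tools.** The exponents $1-1/k$ appear in the moment estimators of Kong & Valiant (2018). Bias corrections beyond the $d^2$ barrier are studied by Chang et al. (2023) and Lin et al. (2024), and Jain et al. (2026) use an Onsager correction for high-dimensional off-policy evaluation. We borrow fresh folds from phased value iteration (Kearns & Singh, 1998) and directional medians from robust mean estimation (Lugosi & Mendelson, 2019). Theorem 4 combines these tools with iterative refinement. The penalty in (2) adapts the idea of Q-aggregation (Dai et al., 2012). Hidden parities are familiar from streaming lower bounds (Verbin & Yu, 2011), and large hidden state spaces from offline lower bounds (Foster et al., 2022).

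**Limitations and conclusion.** The staircase assumes a known Gram matrix and a dominated next-feature second moment. Its constants are worst-case over banks, so particular checkpoint paths may be easier. We do not analyze candidates fitted on the validation data, and we give no running-time bound for the $m$-variable problem (2). Within this setting, the value of a validation set is determined by the number of Bellman updates it can support, and no selector can recover what lies beyond them.

## A DIRECTIONAL ACCURACY OF FRESH UPDATES

Start from a candidate $x_0=f_i$. Using disjoint folds of size $N$, set

$$x_{j+1}=\frac1N\sum_{t\in\text{fold }j+1}\phi_t(r_t+\gamma\phi_t'^\top x_j).$$

**Lemma 7** (Directional variance)**.** *Under Assumption 1, $\mathbb Ex_k=T^kf_i$ and $\operatorname{Cov}(x_k)\preceq\lambda_kI$, where*

$$\lambda_k=\frac{\sigma^2}N\sum_{j<k}\gamma^{2j}(1+d/N)^j .$$

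*Proof.* Since $\mathbb E[x_{j+1}\mid x_j]=Tx_j$, the mean follows by induction. Write $e_j=x_j-T^jf_i$ and suppose $\mathbb Ee_je_j^\top\preceq\lambda_jI$. For a unit vector $u$, the law of total variance gives

$$\operatorname{Var}(u^\top x_{j+1})\le\gamma^2\lambda_j+\frac1N\mathbb E\big[(u^\top\phi)^2(r+\gamma\phi'^\top T^jf_i+\gamma\phi'^\top e_j)^2\big].$$

The error $e_j$ is centered and independent of the fresh observation, so the cross term vanishes. Given that observation, the mean of $(\phi'^\top e_j)^2$ is at most $d\lambda_j$. The last expectation is therefore at most $\sigma^2+\gamma^2d\lambda_j$. Hence we may take

$$\lambda_{j+1}=\gamma^2(1+d/N)\lambda_j+\sigma^2/N,\qquad\lambda_0=0. \qquad\square$$

**Lemma 8** (Directional medians)**.** *Let $X_1,\dots,X_G$ be iid, with $G$ odd. Suppose $\mathbb E\langle u,X_1-y\rangle^2\le\lambda$ for all $u$ in a finite set $\mathcal U$. Let $\mu_u$ be the median of the numbers $\langle u,X_t\rangle$, and let $\widehat y$ minimize $\max_{u\in\mathcal U}|\langle u,\widehat y\rangle-\mu_u|$. With probability at least $1-|\mathcal U|e^{-G/8}$,*

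$$\max_{u\in\mathcal U}|\langle u,\widehat y-y\rangle|\le4\sqrt\lambda .$$

*Proof.* By Markov's inequality, each projection misses $\langle u,y\rangle$ by more than $2\sqrt\lambda$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-G/8}$. Outside the union of these events, $y$ has objective value at most $2\sqrt\lambda$. A minimizer exists because the problem is a feasible linear program bounded below, and its objective is no larger. The triangle inequality finishes the proof. □

Apply Lemma 8 for each candidate, with $\mathcal U$ the normalized nonzero differences $f_i-f_l$. Since $\eta=4\sqrt{\lambda_k}$ and $m^3e^{-G/8}\le\delta$, this proves (1).

## B EXTRAPOLATED SELECTION: FULL PROOF

Write $\kappa=\kappa_k$. We use $\sqrt\kappa+1/\sqrt\kappa=2/\omega$ and $1/\omega\le\sqrt\kappa$.

### B.1 Comparing distances to two points

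**Lemma 9** (Distance distortion)**.** *Suppose $\omega(\|z\|^2+\|v\|^2)\le2\langle z,v\rangle$. There is $c\in(0,1]$ such that every vector $f$ satisfies*

$$\|f-v\|^2\ge c\|f-z\|^2-2c(\sqrt\kappa-1)\langle f,z\rangle, \tag{4}$$

$$\|f-v\|^2\le\kappa c\|f-z\|^2+2c(\kappa-\sqrt\kappa)\langle f,z\rangle. \tag{5}$$

*Proof.* If $z=0$, then $v=0$ and $c=1$ works. Otherwise write $v=\tau z+w$ with $w\perp z$. The hypothesis gives $\tau>0$. Set $c=\tau/\sqrt\kappa$ and $c'=\kappa c$, so that $c+c'=2\tau/\omega$ and $cc'=\tau^2$. The hypothesis becomes

$$\|w\|^2\le(1-c)(c'-1)\|z\|^2. \tag{6}$$

As $c<c'$, this forces $c\le1\le c'$. For real $t$, expansion gives

$$\begin{aligned}D_t&:=\|f-v\|^2-t\|f-z\|^2+2(\tau-t)\langle f,z\rangle\\&=\|f-w\|^2-t\|f\|^2+(cc'-t)\|z\|^2 .\end{aligned}$$

The two claims are $D_c\ge0$ and $D_{c'}\le0$. For $t\ne1$, completing the square gives

$$D_t=(1-t)\Big\|f-\frac w{1-t}\Big\|^2-\frac{t\|w\|^2}{1-t}+(cc'-t)\|z\|^2 .$$

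If $c<1$, then (6) gives

$$D_c\ge-\frac{c\|w\|^2}{1-c}+c(c'-1)\|z\|^2\ge0.$$

If $c'>1$, it gives

$$D_{c'}\le\frac{c'\|w\|^2}{c'-1}-c'(1-c)\|z\|^2\le0.$$

If $c=1$ or $c'=1$, then $w=0$ and $D_1=(cc'-1)\|z\|^2$, which has the required sign in each case. □

### B.2 The fixed point absorbs the estimation error

The map $\pi\mapsto\operatorname{Proj}_{\rm simplex}(\pi-\Psi(\pi))$ is continuous. By Brouwer's theorem it has a fixed point, and the optimality condition for the projection is (2).

Work on the event (1). Put $y=T^kx$ and $e=\widehat y-y$. Since $T^k$ is affine, $y=\sum_j\pi_jT^kf_j$. Averaging (1) over $j$ gives

$$|\langle f_i-f_l,e\rangle|\le\eta\|f_i-f_l\|. \tag{7}$$

Let $V=\sum_l\pi_l\|f_l-x\|$. Because $\sum_l\pi_l(f_l-x)=0$, condition (2) reads

$$\langle f_i-x,\widehat y-x\rangle\le\eta\|f_i-x\|-\eta V .$$

Averaging (7) over $l$ and using the triangle inequality gives $|\langle f_i-x,e\rangle|\le\eta\|f_i-x\|+\eta V$. The terms in $V$ cancel, leaving

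$$\langle f_i-x,y-x\rangle\le2\eta\|f_i-x\|. \tag{8}$$

### B.3 The two oracle inequalities

*Proof of Theorem 3.* Translate all points so that $x=0$, and let $f$ be a best candidate. The contraction $\|y-v\|\le q\|v\|$ is equivalent to

$$\|y\|^2+\omega^2\|v\|^2\le2\langle y,v\rangle. \tag{9}$$

By (8), (9), and $\|f\|\le\ell_*+\|v\|$,

$$\ell_*^2\ge2\langle v-f,y\rangle-\|y\|^2\ge\omega^2\|v\|^2-4\eta(\ell_*+\|v\|).$$

Since $\omega\le1$, this implies $(\omega\|v\|-2\eta/\omega)^2\le(\ell_*+2\eta/\omega)^2$. Therefore

$$\|v\|\le\ell_*/\omega+4\eta/\omega^2, \tag{10}$$

which is the claimed bound for $x$.

Now put $z=y/\omega$ and $\widehat\ell=\|\widehat f-v\|\ge\ell_*$. By (9), Lemma 9 applies. Rule (3) minimizes distance to $z+e/\omega$, so (7) gives

$$\|\widehat f-z\|^2\le\|f-z\|^2+\frac{2\eta}\omega\|\widehat f-f\|\le\|f-z\|^2+\frac{4\eta\widehat\ell}\omega .$$

Apply (5) to $\widehat f$, then this inequality, and then (4) to $f$. Using $c\le1$,

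$$\widehat\ell^{\,2}\le\kappa\ell_*^2+\frac{4\kappa\eta\widehat\ell}\omega+2\kappa c(\sqrt\kappa-1)\langle f,z\rangle+2c(\kappa-\sqrt\kappa)\langle\widehat f,z\rangle .$$

The coefficients of the two inner products are nonnegative and sum to at most $2\kappa^{3/2}$. By (8) and (10), each inner product is at most

$$\frac{2\eta}\omega(\widehat\ell+\|v\|)\le\frac{4\eta\widehat\ell}{\omega^2}+\frac{8\eta^2}{\omega^3}.$$

With $1/\omega\le\sqrt\kappa$, we obtain

$$\widehat\ell^{\,2}\le\kappa\ell_*^2+12\kappa^{5/2}\eta\widehat\ell+16\kappa^3\eta^2 .$$

For $a,b\ge0$, the inequality $t^2\le a+bt$ implies $t\le\sqrt a+b$. Hence $\widehat\ell\le\sqrt\kappa\,\ell_*+16\kappa^{5/2}\eta$. □

*Proof of Theorem 1(a).* Let $\delta\to0$ slowly enough that $N/d^{1-1/k}\to\infty$. Then $\eta^2\le16kH^2(1+d/N)^{k-1}/N\to0$, uniformly over $\mathcal L_d$. Apply Theorem 3. □

## C PARITY LOWER BOUNDS

### C.1 An exact symmetry of the data

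Both constructions have the same form. Some states are grouped into disjoint *sites*. The remaining states are absorbing, with zero reward and zero candidate values. An instance is indexed by a vector of signs $a$, and each sign is attached to one site. The law of the reward and next state depends only on the signs at the current site.

The signs are partitioned into *chains*. We allow exactly those $a$ for which all chain products have a common value $\theta(a)$. The bank does not depend on $a$. Call a site *sampled* if it contains the current state of some observation. Let $E$ be the event that every chain has a sign at an unsampled site.

**Lemma 10** (Hidden parity)**.** *For each list of current states in $E$, choose one sign at an unsampled site in every chain, and let $\iota$ flip those signs. Suppose no output counts as a success under both $a$ and $\iota a$. Then every procedure fails with probability at least $\mathbb P(E)/2$ on some instance.*

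*Proof.* Draw $a$ uniformly from the allowed vectors. The current states are independent of $a$. Condition on them, within $E$. The map $\iota$ is a measure-preserving involution with $\theta(\iota a)=-\theta(a)$. It changes no sign at a sampled site, so the output has the same conditional law under $a$ and $\iota a$. The two success probabilities therefore sum to at most one. The average failure probability is at least $\mathbb P(E)/2$, and some fixed $a$ does at least as badly as the average. □

If each site has $w$ states, a union bound over observation indices shows that $k+1$ specified distinct sites are all sampled with probability at most

$$(nw/d)^{k+1}. \tag{11}$$

### C.2 The delay line

*Proof of Theorem 1(b).* Work along values of $d$ for which $n^{k+1}\le C_1d^k$. Fix an integer $W>k$. Then fix $\rho\in(0,1]$ with $\rho\,2^{Wk}C_1\le1/8$. Put $R=\lfloor\rho d/2^W\rfloor$, and take $d$ large enough that $R>W$.

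**The process.** Site $t\in\mathbb Z_R$ consists of the states $(t,\xi)$ with $\xi=(\xi_0,\dots,\xi_{W-1})\in\{-1,1\}^W$. It carries unknown signs $a_{t,0},\dots,a_{t,k}$. Set $a_{t,j}=1$ for $j>k$. The reward is $a_{t,0}\xi_0$. The next state is $(t+1,\xi')$, where

$$\xi'_{j-1}=a_{t,j}\xi_j\quad(1\le j<W),$$

and $\xi'_{W-1}$ is a fresh fair sign. Each such state has two predecessors, each entering it with probability $1/2$. The transition matrix is therefore doubly stochastic.

Chain $t$ consists of the signs $(a_{t-i,i})_{i=0}^k$. These chains partition the unknown signs, and each meets $k+1$ distinct sites. By (11),

$$\mathbb P(E^c)\le R(n2^W/d)^{k+1}\le\rho\,2^{Wk}C_1\le1/8 .$$

**Its value.** Coordinate $\xi_j$ is paid after $j$ transitions. Rewards from time $W$ onward have mean zero. Hence

$$v_a(t,\xi)=\sum_{j<W}\gamma^j\chi_{t,j}\xi_j,\qquad \chi_{t,j}=\prod_{i=0}^{\min(j,k)}a_{t+j-i,i}.$$

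For $j\ge k$, the product covers a whole chain, so $\chi_{t,j}=\theta$. Define

$$u(t,\xi)=\sum_{j=k}^{W-1}\gamma^{j-k}\xi_j,\qquad S_J=\sum_{j<J}\gamma^{2j},\qquad \rho_d=R2^W/d\to\rho .$$

Then $|u|\le H$. The coordinates are orthonormal within each site, which gives

$$\|v_a\|^2=\rho_dS_W,\qquad\|u\|^2=\rho_dS_{W-k},\qquad\langle u,v_a\rangle=\theta q\rho_dS_{W-k}.$$

**Selection.** Use the bank $\{u,-u\}$, repeating a candidate if $m>2$. Count $\theta u$ as the only success. By Lemma 10, on some instance the selector returns $-\theta u$ with probability at least $7/16$. The ratio of its squared error to $\ell_*^2$ is then

$$\frac{S_W+(1+2q)S_{W-k}}{S_W+(1-2q)S_{W-k}},$$

which tends to $\kappa_k$ as $W\to\infty$. Given $\kappa<\kappa_k$, choose $W$ so that the ratio exceeds $\kappa$. On the failure event, $\|\widehat f-v_a\|-\sqrt\kappa\,\ell_*$ is a fixed positive multiple of $\sqrt{\rho_d}$. It does not vanish, so $\kappa$ is not achievable.

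**Unrestricted outputs.** Use the bank $\{qu,-qu\}$. Now

$$\ell_*^2=\rho_d(S_W-q^2S_{W-k})=\rho_dS_k .$$

In chain $t$, let $\iota$ flip $a_{t-i,i}$ for the smallest $i$ such that site $t-i$ is unsampled. Whenever site $t+j$ is unsampled, the flipped sign in chain $t+j$ is $a_{t+j,0}$, so $\chi_{t,j}$ changes sign. At most $n$ sites are sampled. Therefore

$$\|v_a-v_{\iota a}\|^2\ge4\rho_dS_W(1-n/R).$$

No output has squared error strictly below $\rho_dS_W(1-n/R)$ for both targets. By Lemma 10, on some instance the squared error is at least this large with probability at least $7/16$. Here $n/R\to0$ as $d\to\infty$, and $S_W/S_k\to\kappa_k^\circ$ as $W\to\infty$. Choosing $W$ as before excludes every factor below $\kappa_k^\circ$. □

*Proof of Corollary 2.* For the upper bound, treat a segment as one transition with discount $\gamma^L$ and reward $\sum_{j<L}\gamma^jr_j$. The target is unchanged, and Assumption 1 holds with $\sigma=H$. Apply Theorem 3.

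For the lower bound, use the delay line with $kL$ in place of $k$. Call a site sampled if any observed transition leaves it. Sites advance deterministically, so the sampled sites depend only on the segments' initial states. Lemma 10 applies after conditioning on those states.

Covering the $kL+1$ sites of a chain requires at least $k+1$ segments, each starting in a specified set of $(k+1)L$ sites. Thus

$$\mathbb P(E^c)\le R\big((k+1)L\,n2^W/d\big)^{k+1}\le1/8$$

for a sufficiently small fixed $\rho$. At most $nL=o(R)$ sites are sampled, and the remaining calculations are unchanged. □

### C.3 A one-bit line gives the linear threshold

*Proof of Proposition 5.* Use $R=\lfloor d/(2k+2)\rfloor$ disjoint cycles. Each has sites $0,\dots,k$, and site $i$ has two states $(i,\xi)$, with $\xi=\pm1$, and one sign $a_i$. The signs of each cycle form a chain.

For $i<k$, the reward is zero and the next state is $(i+1,a_i\xi)$. At site $k$, the reward is $a_k\xi$, and the process moves to site $0$ with a fresh fair sign. This is doubly stochastic, and

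$$v_a(i,\xi)=\gamma^{k-i}a_i\cdots a_k\,\xi .$$

Let $u(i,\xi)=\xi\mathbf 1\{i=0\}$ and use the bank $\{u,-u\}$. Both errors are at most two, and

$$\|v_a+\theta u\|^2-\|v_a-\theta u\|^2=4\gamma^k(2R/d).$$

The errors therefore differ by at least $\gamma^k(2R/d)\ge\gamma^k/(2k+2)$. The choice of $k$ gives $(2n/d)^k\le1/(4n)$, so (11) yields

$$\mathbb P(E^c)\le R(2n/d)^{k+1}\le\frac1{4(k+1)}\le\frac18 .$$

Apply Lemma 10 with $\theta u$ as the only success. □

## D OFF-POLICY SELECTION WITH AN UNKNOWN GRAM MATRIX

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $X_i$ be iid centered square matrices of dimension at most $d$. If $\|X_i\|_{\rm op}\le b$, and both $\mathbb EX_iX_i^\top$ and $\mathbb EX_i^\top X_i$ have operator norm at most $\nu$, then

$$\mathbb P\Big(\Big\|\frac1{n_0}\sum_{i\le n_0}X_i\Big\|_{\rm op}\ge t\Big)\le2d\exp\Big(-\frac{n_0t^2}{2\nu+2bt/3}\Big).$$

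*Proof of Theorem 4.* Put $\psi=\phi-\gamma\phi'$ and $C=A-F=\mathbb E\phi\psi^\top$. Then $\|\psi\|^2\le4d$, $\mathbb E\psi\psi^\top\preceq4I$, and $c_*\le2$.

**A pilot inverse.** Estimate $C$ by its average $\widehat C$ over the first $\lfloor n/2\rfloor$ observations. Bernstein's inequality applies with $b=\nu=4d$. For large $C_0$, the sample condition implies $n\ge d$ and gives $\|\widehat C-C\|_{\rm op}\le c_*/3$ with probability at least $1-\delta/2$. Condition on such a pilot and set $Q=\widehat C^{-1}$. Then

$$\|Q\|_{\rm op}\le\frac3{2c_*},\qquad\|I-QC\|_{\rm op}\le\frac12 .$$

If the pilot is singular, the selector returns $f_1$.

**Fresh corrections.** Let $G$ be the smallest odd integer at least $8\log(2m^2/\delta)$. Split the remaining data into $G$ groups of size $n'=\lfloor n/(2G)\rfloor$. Put $k=\lceil2\log_2n\rceil$. Within each group, use disjoint folds of sizes

$$N_j=\lceil72d/c_*^2\rceil+\lfloor n'2^{-(k-j)/2}/8\rfloor,\qquad j=1,\dots,k .$$

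Their sum is at most $k\lceil72d/c_*^2\rceil+n'/2$, which is at most $n'$ for large $C_0$. Starting from $x_0=0$, iterate

$$x_j=x_{j-1}+\frac Q{N_j}\sum_{i\in\text{fold }j}\phi_i(r_i-\psi_i^\top x_{j-1}).$$

Let $e_j=x_j-v$ and $\lambda_j=\|\mathbb Ee_je_j^\top\|_{\rm op}$. Since $\mathbb E\phi\zeta=0$, the conditional mean of $e_j$ is $(I-QC)e_{j-1}$. For a unit vector $u$, independence of the new fold gives

$$\begin{aligned}\mathbb E(u^\top e_j)^2&\le\frac{\lambda_{j-1}}4+\frac1{N_j}\mathbb E\big[(u^\top Q\phi)^2(\zeta-\psi^\top e_{j-1})^2\big]\\&\le\frac{\lambda_{j-1}}4+\frac{9(\sigma^2+4d\lambda_{j-1})}{2c_*^2N_j}\le\frac{\lambda_{j-1}}2+\frac{9\sigma^2}{2c_*^2N_j}.\end{aligned}$$

We have $\lambda_0=\|v\|^2$, $N_j\ge n'2^{-(k-j)/2}/8$, and $\sum_{i\ge0}2^{-i/2}<4$. Unrolling the recursion yields

$$\lambda_k\le\frac{\|v\|^2}{n^2}+\frac{144\sigma^2}{c_*^2n'} .$$

**Selection.** Apply Lemma 8 to the $G$ final iterates, using the directions $M(f_i-f_l)/\|f_i-f_l\|_M$ with nonzero denominator. Each has Euclidean norm at most $\|M\|_{\rm op}^{1/2}$. With conditional probability at least $1-\delta/2$, the resulting vector $t$ satisfies

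$$|(f_i-f_l)^\top M(t-v)|\le\eta'\|f_i-f_l\|_M,\qquad\eta'=4\sqrt{\|M\|_{\rm op}\lambda_k},$$

for all pairs. Select the candidate nearest to $t$ in $\|\cdot\|_M$, and call its error $\widehat\ell$. Comparison with a best candidate gives $\widehat\ell^{\,2}-\ell_*^2\le2\eta'(\widehat\ell+\ell_*)$. Thus $\widehat\ell\le\ell_*+2\eta'$. Substituting the bound on $\lambda_k$ proves the theorem. □

## E THE CURVATURE WINDOW

*Proof of Proposition 6.* Let $N_s$ be the number of observations from state $s$. Since $n/d$ grows polynomially in $d$, Chernoff's bound and a union bound give $N_s=(1+o(1))n/d$ uniformly in $s$, with probability tending to one. Condition on such counts. The empirical return probabilities $\widehat p_s$ are then independent binomial proportions.

**The two scores.** Use indicator coordinates, so that parameters equal state values. Write $C_i=\phi_i(\phi_i-\gamma\phi_i')^\top$ and $g_i=\phi_ir_i$. Differentiating $Ch=g$ twice, and using $\sum_i(g_i-C_ih)=0$, gives

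$$\widehat\beta=-\frac1{n(n-1)}\sum_i\widehat C^{-1}C_i\widehat C^{-1}(g_i-C_ih).$$

Here $\widehat C$ is diagonal, with entries $(N_s/n)(1-\widehat p_s/2)$. Consequently

$$h_s=\frac1{1-\widehat p_s/2},\qquad\widehat\beta_s=\frac n{n-1}\,\frac{\widehat p_s(1-\widehat p_s)h_s^3}{4N_s}.$$

**Their mean shifts.** Put $D=\widehat p_s-1/2$. Then $h_s=\frac43(1-2D/3)^{-1}$ and $\widehat p_s(1-\widehat p_s)=1/4-D^2$. The variable $D$ is symmetric and satisfies $|D|\le1/2$, with

$$\mathbb ED^2=\frac1{4N_s},\qquad\mathbb ED^4=\frac3{16N_s^2}+O(N_s^{-3}),\qquad\mathbb ED^6=O(N_s^{-3}).$$

Taylor expansion gives

$$\mathbb Eh_s=\frac43+\frac4{27N_s}+\frac4{81N_s^2}+O(N_s^{-3}),$$

$$\mathbb E\widehat\beta_s=\frac4{27N_s}-\frac4{81N_s^2}+O(N_s^{-3}+n^{-1}).$$

Both $h_s$ and $h_s-\widehat\beta_s$ are uniformly Lipschitz in $\widehat p_s$. Their averages over states therefore have conditional variance $O(1/n)$. It follows that

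$$\frac1d\sum_sh_s-\frac43=\Big(\frac4{27}+o(1)\Big)\frac dn+O_{\mathbb P}(n^{-1/2}),$$

$$\frac1d\sum_s(h_s-\widehat\beta_s)-\frac43=\Big(\frac8{81}+o(1)\Big)\frac{d^2}{n^2}+O_{\mathbb P}(n^{-1/2}).$$

Each score chooses the wrong candidate when its displayed average exceeds $\Delta/2$, and the right one when it is smaller. Since $\Delta\gg n^{-1/2}$, the first two rows of the proposition follow.

Finally, with features $\sqrt d\,e_s$, Theorem 4 applies with $M=I$, $c_*=3/4$, $\sigma=1$, $\|v\|=4/3$, and $\ell_*=0$. Let $\delta\to0$ slowly enough that its sample condition holds and its remainder is $o(\Delta)$. The wrong candidate has error $\Delta$, so the true value is selected with probability tending to one. □
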